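# A Short Proof of Carter's Theorem on Safeguarded Hessian Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carter gave three procedures that bound the curvature of a trust region model in the gradient direction. If each step attains a fixed fraction of the best model decrease along the gradient, this bound yields the uniform predicted decrease condition. Two of the procedures are analyzed for a Lipschitz continuous gradient. The third is analyzed for the BFGS update, a positive definite initial matrix, and a convex objective with bounded Hessian.

We give a short proof of these results, with no loss in hypotheses or constants. The main observation is that both finite difference corrections make the model interpolate the objective along the gradient line. By Rolle's theorem, the corrected curvature then *equals* a difference quotient of the gradient, and nothing remains to be estimated.

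**Key words.** Trust region methods, secant updates, predicted decrease, interpolation.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be differentiable with gradient $g$, and write $f_k=f(x_k)$, $g_k=g(x_k)$. A trust region method for minimizing $f$ chooses its step $p_k=x_{k+1}-x_k$ by approximately minimizing

$$\psi_k(x_k+p)=f_k+g_k^Tp+\tfrac12p^TB_kp \tag{1.1}$$

over $\|p\|\le\Delta_k$, where $B_k$ is symmetric. Convergence theory relies on the *uniform predicted decrease condition*

$$f_k-\psi_k(x_{k+1})\ \ge\ \tfrac12\beta_1\|g_k\|\min\{\Delta_k,\ \|g_k\|/\beta_0\}, \tag{1.2}$$

with $\beta_0,\beta_1>0$ independent of $k$. This is usually derived from a bound on $\|B_k\|$; see [3], [5], [6], and [8] for a recent account.

Carter [2] showed that, for the usual step computations, an upper bound on $g_k^TB_kg_k/\|g_k\|^2$ suffices, and that inexpensive safeguards enforce such a bound. We call this combined result Carter's theorem. It comprises Theorems 2–6 of [2], which are covered by Theorems 1, 3 and 4 below and assembled in Corollary 5.

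The proof in [2] begins by solving a one-dimensional constrained problem by cases. It then estimates two corrections separately, one through an integral remainder and one through the secant equation. Finally, it analyzes the BFGS update using an averaged Hessian and two matrix square roots.

We know of no later proof of the whole theorem. The shortest route we know through the literature keeps this plan and inserts three standard results, each with its own proof: Powell's decrease estimate [6], the descent lemma [4, Lemma 1.2.3], and the Baillon–Haddad inequality [1] (see [10] for a short proof). Our argument quotes none of them. It differs from that route as follows.

(a) The two corrections are handled by one identity (Lemma 2). It replaces both estimates, and it shows that a one-sided bound can take the place of Lipschitz continuity.

(b) The BFGS bound comes from one application of the scalar mean value theorem, with no integral or matrix factorization.

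(c) The decrease estimate comes from evaluating the model at one point, with no cases.

The only calculus needed is Rolle's theorem, the mean value theorem, and the fact that a twice differentiable convex function has a symmetric positive semidefinite Hessian.

The procedures and the theorem are Carter's. We claim no novelty for (c): it is a folklore shortening of Powell's argument, close to the version in [9, Lemma 6.1.3]. The use of Rolle's theorem in (a) is the classical device for interpolation remainders. The inequality in (b) is that of Baillon and Haddad, and Powell [7] used it for the BFGS update. Our contribution is to read the safeguards as interpolation conditions, and to give the short complete proof that results.

Section 2 fixes notation and proves the decrease estimate. Section 3 treats the procedures, and Section 4 records some extensions.

## 2. Preliminaries

Norms are Euclidean. For $w\neq0$ and $p\ne0$, define the *curvature* and the *slope* by

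$$c(B,w)=\frac{w^TBw}{\|w\|^2},\qquad \sigma(x,p)=\frac{p^T\big(g(x+p)-g(x)\big)}{\|p\|^2}. \tag{2.1}$$

If $g$ is Lipschitz continuous with constant $L$, then $|\sigma|\le L$ by the Cauchy–Schwarz inequality.

The iteration stops at a critical point and counts only steps that move, so $g_k\ne0$ and $p_k\neq0$. Put $y_k=g_{k+1}-g_k$ and $\mathit{pred}_k(p)=f_k-\psi_k(x_k+p)$. The steps are assumed to satisfy

$$\mathit{pred}_k(p_k)\ge\beta_2\,\mathit{pred}_k(p)\qquad\text{for all }p\in S_k\text{ with }\|p\|\le\Delta_k, \tag{2.2}$$

where $S_k$ is a subspace and $\beta_2>0$ is fixed. This is (2.6a) of [2], with its sign corrected.

**THEOREM 1.** Assume (2.2). Let $0\ne w\in S_k$ satisfy $c(B_k,w)\le\beta$, where $\beta>0$, and put $a=|g_k^Tw|/\|w\|$. Then

$$\mathit{pred}_k(p_k)\ge\tfrac12\beta_2\,a\min\{\Delta_k,\ a/\beta\}. \tag{2.3}$$

In particular, if $g_k\in S_k$ and $c(B_k,g_k)\le\beta_0$ with $\beta_0>0$, then (1.2) holds with $\beta_1=\beta_2$.

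*Proof.* Choose $u=\pm w/\|w\|$ so that $g_k^Tu=-a$, and let $t=\min\{\Delta_k,a/\beta\}$. The point $tu$ is admissible in (2.2), and

$$\mathit{pred}_k(tu)\ \ge\ t\,(a-\tfrac12\beta t)\ \ge\ \tfrac12ta .$$

For the last assertion, take $w=g_k$. □

Here $a=\|g_k\|\,|\cos\Theta|$, where $\Theta$ is the angle between $w$ and $-g_k$. Formula (2.16) of [2] omits the absolute value, which is needed for obtuse angles. For example, if $n=1$, $g_k=w=\beta=1$ and $B_k=0$, the printed bound is $\beta_2/2$, while the optimal decrease is only $\Delta_k$.

## 3. Safeguarding procedures

Each procedure starts from a symmetric $B_1$ and a number $c_0>0$, and maintains

$$c_k=\max\{c_{k-1},\ \sigma(x_k,p_k)\}. \tag{3.1}$$

The first two also use a probe $q=-\epsilon_kg_{k+1}$. Any $\epsilon_k>0$ is allowed, including the choices in [2]. To *rescale $\tilde B$ to $\tau$* means to set $B_{k+1}=\tau\tilde B/c(\tilde B,g_{k+1})$, so that $c(B_{k+1},g_{k+1})=\tau$.

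An update $U(B,p,y)$ returns a symmetric matrix. It is a *secant update* if $U(B,p,y)\,p=y$ whenever $p^Ty>0$.

**Procedure 1.** Obtain a symmetric $\tilde B$ by any method. If $c(\tilde B,g_{k+1})\le c_k$, set $B_{k+1}=\tilde B$. Otherwise compute

$$\bar c_k=2\,\frac{f(x_{k+1}+q)-f_{k+1}-g_{k+1}^Tq}{\|q\|^2}. \tag{3.2}$$

Rescale $\tilde B$ to $\bar c_k$ if $\bar c_k>0$, and to $c_k$ if not.

**Procedure 2.** Let $\tilde B=U(B_k,p_k,y_k)$, where $U$ is a secant update. If $c(\tilde B,g_{k+1})\le c_k$, set $B_{k+1}=\tilde B$. Otherwise compute $z=g(x_{k+1}+q)-g_{k+1}$. Set $B_{k+1}=U(\tilde B,q,z)$ if $q^Tz>0$, and rescale $\tilde B$ to $c_k$ if not.

Formula (3.2b) of [2] is printed with the sign opposite to (3.2), although it is meant to approximate the true curvature. We treat both signs.

Rescaling to $\bar c_k$ makes the model agree with $f$ at $x_{k+1}+q$. The extra secant update makes their gradients agree there. These two conditions have the same consequence.

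**LEMMA 2.** Let $\psi(x+p)=f(x)+g(x)^Tp+\frac12p^TBp$ with $B$ symmetric, and let $q\ne0$. If $\psi(x+q)=f(x+q)$ or $\nabla\psi(x+q)=g(x+q)$, then

$$c(B,q)=\sigma(x,\theta q)\qquad\text{for some }\theta\in(0,1].$$

*Proof.* The error $e(t)=f(x+tq)-\psi(x+tq)$ satisfies $e(0)=0$ and

$$e'(t)=t\|q\|^2\big(\sigma(x,tq)-c(B,q)\big),\qquad t>0.$$

If $e(1)=0$, Rolle's theorem gives a zero of $e'$ in $(0,1)$. If the gradients agree, then $e'(1)=0$. □

**THEOREM 3.** Consider Procedures 1 and 2.

(i) If $g$ is Lipschitz continuous with constant $L$, then for all $k\ge1$,

$$c_k\le M,\qquad c(B_{k+1},g_{k+1})\le M,\qquad\text{where } M=\max\{c_0,L\}. \tag{3.3}$$

This holds with either sign in (3.2). For the procedures as written here, the hypothesis $\sigma\le L$ is enough.

(ii) If $B_1$ is positive definite, $\tilde B=U(B_k,p_k,y_k)$, and $U$ preserves positive definiteness, then every $B_k$ is positive definite.

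*Proof.* (i) Since $\sigma\le L$, (3.1) gives $c_k\le M$. On exit from either procedure, either $c(B_{k+1},g_{k+1})\le c_k$, or the new model interpolates $f$ or $g$ at $x_{k+1}+q$. In the latter event, Lemma 2 shows that $c(B_{k+1},g_{k+1})=c(B_{k+1},q)$ is a slope, and hence is at most $L$. If the sign in (3.2) is reversed, rescaling to $\bar c_k$ makes the model with Hessian $-B_{k+1}$ interpolate $f$. The curvature is then the negative of a slope, and $|\sigma|\le L$ applies.

(ii) Rescaling occurs only when $c(\tilde B,g_{k+1})>c_k>0$, and its target is positive. Thus $B_{k+1}$ is obtained from $B_k$ by applications of $U$ and multiplication by positive numbers. □

The last procedure scales before it updates. It uses the BFGS formula in its standard form, as in (3.20) of [2]:

$$U_{\rm BFGS}(A,p,y)=A-\frac{App^TA}{p^TAp}+\frac{yy^T}{p^Ty}\qquad\text{if }p^Ty>0,$$

and $U_{\rm BFGS}(A,p,y)=A$ otherwise.

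**Procedure 3.** Set $A=\min\{1,\ c_k/c(B_k,g_{k+1})\}\,B_k$ and $B_{k+1}=U_{\rm BFGS}(A,p_k,y_k)$.

**THEOREM 4.** If $B_1$ is positive definite, so is every $B_k$ generated by Procedure 3. If in addition $f$ is convex and twice differentiable with $\|\nabla^2f\|\le L$, then for all $k\geq 1$,

$$c(B_{k+1},g_{k+1})\le c_k+L\le M+L,\qquad\text{where }M=\max\{c_0,L\}. \tag{3.4}$$

*Proof.* Suppose inductively that $B_k$ is positive definite, and write $p=p_k$, $y=y_k$. Then $A$ is positive definite and $c(A,g_{k+1})\le c_k$. Under the additional hypotheses, the mean value theorem gives $\sigma\le L$, so $c_k\le M$. This settles the case $p^Ty\le0$, where $B_{k+1}=A$.

Let $p^Ty>0$. Completing the square gives the familiar identity

$$u^TB_{k+1}u=\min_{t\in\mathbb R}\,(u-tp)^TA(u-tp)+\frac{(u^Ty)^2}{p^Ty}. \tag{3.5}$$

Both terms are nonnegative. For $u\ne0$, the first vanishes only if $u$ is a multiple of $p$, and then the second is positive. Hence $B_{k+1}$ is positive definite.

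Now take $u=g_{k+1}/\|g_{k+1}\|$. Setting $t=0$ bounds the first term of (3.5) by $c_k$. For the second, put $\lambda=u^Ty/p^Ty$ and $v=u-\lambda p$, so that $v^Ty=0$. The mean value theorem for $s\mapsto(u+v)^Tg(x_k+sp)$ on $[0,1]$ gives $u^Ty=(u+v)^THp$, where $H$ is the Hessian at a point between $x_k$ and $x_{k+1}$. Multiplying by $\lambda$ and using $\lambda p=u-v$, we obtain

$$\frac{(u^Ty)^2}{p^Ty}=(u+v)^TH(u-v)=u^THu-v^THv\le L,$$

because $H$ is positive semidefinite and $\|H\|\le L$. □

**COROLLARY 5.** Assume (2.2), with $g_k\in S_k$ for every $k$. Then (1.2) holds at every iteration, with $\beta_1=\beta_2$, in each of the following situations.

(i) Procedure 1 or 2 is used, and $g$ is Lipschitz continuous with constant $L$. Here $\beta_0=\max\{c(B_1,g_1),M\}$.

(ii) Procedure 3 is used, $B_1$ is positive definite, and $f$ is convex and twice differentiable with $\|\nabla^2f\|\le L$. Here $\beta_0=\max\{c(B_1,g_1),M+L\}$.

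*Proof.* Insert (3.3) or (3.4) into Theorem 1. □

## 4. Concluding remarks

**4.1. Summary.** A model that interpolates $f$ or $g$ at a second point on a line has, along that line, a curvature equal to one of the slopes of $g$. This fact accounts for both finite difference safeguards. One further use of the mean value theorem handles the scaled BFGS update in the convex case, and one trial step converts each curvature bound into predicted decrease.

As in [2], the result proved is the decrease condition. Convergence of the full algorithm also depends on the rule for updating $\Delta_k$, which we have not considered.

**4.2. Extensions.** The proof of Theorem 3(i) does not depend on how interpolation is achieved. It applies to any correction that matches the value or the gradient of $f$ at one additional point of the gradient line.

It also uses slopes only within the segments $[x_k,x_{k+1}]$ and $[x_{k+1},x_{k+1}+q]$. Its hypothesis is therefore needed only on a convex set containing the iterates and the probe points.

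Finally, the hypothesis $\sigma\le L$ is strictly weaker than Lipschitz continuity. For $f(x)=\|x\|^2-\|x\|^{3/2}$ we have $\sigma\le2$, because the subtracted function is convex, but $g$ is not Lipschitz continuous near the origin.
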